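# Moment Matching with One State

Claude

*Autonomous unpublished manuscript*

***Abstract*— Weak moment matching and moment matching almost everywhere were recently introduced to describe the accuracy of moments learned from data. We ask how many states a model needs in order to achieve them. For analytic observable signal generators producing a scalar input, we show that one state suffices for weak matching with any tolerance, whatever the orders of the plant and of the generator. In continuous time, if the generator has no equilibrium besides the origin, every scalar moment is even approximated uniformly by the globally attractive steady state of one scalar differential equation. Under a rank condition, approximating $d_{\mathrm y}$ outputs together with their first $k$ time derivatives takes exactly $(k+1)d_{\mathrm y}$ states. In contrast, for a generator of order $d_\omega$ and a generic moment, matching almost everywhere takes at least $d_\omega-1$ states. This bound is attained for linear generators.**

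***Index Terms*— Model reduction, moment matching, nonlinear systems, minimal order, universal approximation**

## I. Introduction

Model reduction by moment matching replaces a large system with a smaller one that has the same steady-state response to the inputs produced by a signal generator. The standard models have as many states as the generator, so each additional sinusoid in the input costs two states.

**Main Objective:** To account for estimation errors, Moreschini, Scandella, Astolfi, and Parisini [1] relaxed the equality of moments in two ways. Matching *almost everywhere* requires their $\mathcal L_2$ distance to vanish, and *weak* matching requires it to be small. The relaxations are not used in [1] to lower the order of the model. We determine how far they allow it to be lowered.

**State of the Art:** Exact matching with $d_\omega$ states, where $d_\omega$ is the order of the generator, is due to Astolfi [2]. Models of order at least $d_\omega$ are parameterized in [3], and recent extensions appear in [4], [5]. The free parameters of these models can be used to match additional moments [6], [7], but the order remains proportional to the number of moments. The closest work in purpose is least squares moment matching [8], which accepts a mismatch in exchange for a smaller model. We are not aware of a published result in which the mismatch tends to zero at an order independent of $d_\omega$.

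A matching model can also be viewed as an observer for a function of the generator state. Exact observers of reduced order are studied in [9], [10]. Universal approximation theorems for fading memory systems [11]–[13] provide approximate ones, with a dimension that is allowed to grow with the accuracy.

In discrete time, it is classical that one real number can store a string of symbols [14]. Park *et al.* [15] use this device in their study of minimum network width, where they also find a gap between $\mathcal L_p$ and uniform approximation. We borrow it for the discrete-time part of Theorem 1. A scalar time-invariant differential equation has no clock or delay line, and it preserves the order of its states, so it requires a different mechanism. Ours is related in spirit to the generation of Lie brackets by fast oscillations [16], but the oscillation is in the dependence of the vector field on the input value. The dimension count in Theorem 4 follows the classical argument associated with Hilbert's thirteenth problem [17].

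**Contributions:** The table gives the least order for an observable linear generator without constant modes and a generic scalar moment. In the first three rows the tolerance is arbitrarily small.

| Notion of matching | Continuous time | Discrete time |
|---|---|---|
| Weak | $1$ | $1$ |
| Uniform | $1$ | at least $\lfloor d_\omega/2\rfloor$ |
| Uniform with $k$ time derivatives, $d_\omega\ge 2k+2$ | $k+1$ | not applicable |
| Almost everywhere | $d_\omega-1$ | $d_\omega-1$ |

The theorems below also treat nonlinear generators and vector outputs. The main result is the continuous-time entry in the second row.

**Organization:** Sections II and III fix the setting and the problem. Section IV constructs the first-order models. Section V states and proves the main results. Section VI discusses examples, and Section VII concludes.

## II. Preliminaries

### A. Main Notations

Time is $\mathbb T=\mathbb R$ or $\mathbb T=\mathbb Z$, and $\sigma$ is the time derivative or the forward shift, respectively. Smooth means $C^\infty$, and measure means Lebesgue measure. We use the standard multi-index notation.

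### B. The Signal Generator

Consider the generator
$$\sigma\omega=s(\omega),\qquad u=\ell(\omega)\in\mathbb R, \tag{1}$$
with $s(0)=0$ and $\ell(0)=0$, on a compact neighborhood $\Omega\subset\mathbb R^{d_\omega}$ of the origin, where $d_\omega\ge2$. Its evolution maps $\Phi_t$, $t\in\mathbb T$, are diffeomorphisms of $\Omega$ onto itself. For a function $V$ on $\Omega$, $\sigma V$ denotes its derivative along (1) if $\mathbb T=\mathbb R$, and $V\circ s$ if $\mathbb T=\mathbb Z$.

**Assumption 1.** *The generator is neutrally stable [18, Sec. 8.1]. The maps $s$ and $\ell$ are analytic on a connected open set containing $\Omega$. For some $\nu$, the map $\mathcal O:=(\ell,\sigma\ell,\dots,\sigma^\nu\ell)$ is injective on $\Omega$.*

Injectivity holds for observable linear generators. It also holds, for small $\Omega$, whenever the linearization is observable. Since $d_\omega\ge2$, it implies that neither $\ell$ nor $\sigma\ell$ is constant. Their level sets therefore have measure zero.

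Some results use a second assumption.

**Assumption 2.** *Time is continuous, and the origin is the only equilibrium of (1) in $\Omega$.*

Under both assumptions, if $\omega(0)\neq0$ then $u$ is not constant on any time interval. Otherwise $\mathcal O(\omega(t))$, and hence $\omega(t)$, would be constant there.

### C. Moments and Moment Matching

**Definition 1** (Model and Moment). *A model of order $d_\xi$ is a system*
$$\sigma\xi=\bar f(\xi,u),\qquad \bar y=\bar h(\xi,u),\qquad \xi\in\mathbb R^{d_\xi},\quad\bar y\in\mathbb R^{d_{\mathrm y}}, \tag{2}$$
*together with a continuous map $\bar\pi:\Omega\to\mathbb R^{d_\xi}$, such that:*

- *$\bar f$ and $\bar h$ are smooth and vanish at the origin;*
- *$\xi=0$ is locally exponentially stable for $u=0$;*
- *$\bar\pi(0)=0$, and $\bar\pi(\omega(t))$ solves (2) along every trajectory of (1).*

*Its moment is $\overline W:=\bar h(\bar\pi,\ell)$. The model is attractive if $\xi(t)-\bar\pi(\omega(t))\to0$ exponentially for all $\xi(0)\in\mathbb R^{d_\xi}$ and $\omega(0)\in\Omega$.*

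Near the origin the graph of $\bar\pi$ is a center manifold. Thus, for every $r$, the map $\bar\pi$ is $C^r$ on some neighborhood of the origin [18, Sec. 8.1 and App. B]. The plant enters only through its own moment $W:\Omega\to\mathbb R^{d_{\mathrm y}}$.

**Definition 2** (Matching). *A model achieves:*

- *moment matching almost everywhere if $|\overline W-W|_{\mathcal L_2(\Omega)}=0$;*
- *$\varrho$-weak moment matching if $|\overline W-W|^2_{\mathcal L_2(\Omega)}\le\varrho$;*
- *$(\varepsilon,k)$-uniform moment matching if $\sup_\Omega|\sigma^j(\overline W-W)|\le\varepsilon$ for $j=0,\dots,k$.*

The first two notions are Definitions 10 and 11 of [1].

## III. Problem Statement

Given the generator and $W$, we seek the least order at which each notion in Definition 2 can be achieved. For the last two notions, one order must work for every positive tolerance, although the maps $\bar f$ and $\bar h$ may depend on the tolerance. The model receives $u$, without noise as in [1]. It has no access to $\omega$ or to time.

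## IV. A First-Order Moment Matching Framework

Throughout this section, $\mathbb T=\mathbb R$ and Assumption 1 holds.

### A. Computation During a Level Crossing

A scalar state can evaluate any continuous function of $\omega$ while the input crosses a thin band of values.

**Proposition 1.** *Let $G\in C(\Omega,\mathbb R)$, $\bar u\in\mathbb R$, $\lambda\ge0$, and $c,\varepsilon>0$. For every sufficiently small $\delta>0$ there are smooth functions $a\ge\lambda$ and $b$, with $a-\lambda$ and $b$ compactly supported in $\{0<|u-\bar u|<\delta\}$, that have the following property.*

*If $u(0)=\bar u$ and $|\dot u(0)|\ge c$, then $u$ is monotone until the first time $t_\delta>0$ at which $|u-\bar u|=\delta$. Moreover, the solution of*
$$\dot\xi=-a(u)\xi+b(u),\qquad \xi(0)=0,$$
*satisfies $|\xi(t_\delta)-G(\omega(0))|\le\varepsilon$.*

*Proof.* We define $a$ and $b$ on $[\bar u,\bar u+\delta]$, for initial states in the compact set
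$$K:=\{\omega\in\Omega:\ell(\omega)=\bar u,\ \sigma\ell(\omega)\ge c\}.$$
Replacing $\ell$ by $-\ell$ gives the other half of the band.

For $\omega=\omega(0)\in K$, let $t_\omega(x)$ be the local inverse of $t\mapsto u(t)-\bar u$. These inverses exist on a common interval, and their derivatives of each order are uniformly bounded there. Write their Taylor expansions as
$$t_\omega'(x)=\sum_{j\ge1}v_j(\omega)x^{j-1}.$$
The continuous functions $v_1,\dots,v_\nu$ determine $\mathcal O$ on $K$, so they separate points. Also, $v_1>0$. By the Stone–Weierstrass theorem, some polynomial $P=\sum_{\gamma\neq0}P_\gamma v^\gamma$ is within $\varepsilon/2$ of $G$ on $K$.

Set $\langle\gamma\rangle:=\sum_j j\gamma_j$, and let $q\ge\nu$ bound $\langle\gamma\rangle$ for all terms of $P$. Below, $\gamma$ ranges over the multi-indices with $q$ entries and $\langle\gamma\rangle\le q$, including zero. Let $D$ be their number.

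We claim that there is a smooth $A\ge\lambda$ on $[0,1]$, equal to $\lambda$ near the endpoints, such that the functions
$$m_j(x):=\int_x^1A(z)z^{j-1}dz,\qquad j=1,\dots,q,$$
have linearly independent monomials $m^\gamma$.

To see this, start with $A=\lambda$ and put $x_i=1-i/D$. At step $i=1,\dots,D$, add to $A$ a nonnegative function in $C_c^\infty(x_i,x_{i-1})$. This leaves $m(x_1),\dots,m(x_{i-1})$ unchanged. The possible changes of $m(x_i)$ form a convex cone that spans $\mathbb R^q$, and hence has interior. We can therefore place $m(x_i)$ outside the zero set of any given nonzero polynomial. In this way each step lowers by one the dimension of the space of combinations of our $D$ monomials that vanish at the points already chosen. The claim follows.

Choose $\psi_\gamma\in C_c^\infty(0,1)$ such that $\int\psi_\gamma m^{\gamma'}$ is one for $\gamma=\gamma'$ and zero otherwise. Define
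$$\psi:=\sum_{\gamma\ne0}(-1)^{|\gamma|}\gamma!\,P_\gamma\,\delta^{-\langle\gamma\rangle}\psi_\gamma,\qquad B(x):=-\int_0^x\psi .$$
Since $\int\psi=0$, the function $B$ has compact support in $(0,1)$. Set
$$a(\bar u+\delta x):=A(x),\qquad b(\bar u+\delta x):=A(x)B(x).$$
The transition factor from the level $\bar u+\delta x$ to the level $\bar u+\delta$ is
$$E(x)=\exp\Big(-\delta\int_x^1A(z)t'_\omega(\delta z)dz\Big)=\sum_\gamma\frac{(-1)^{|\gamma|}}{\gamma!}\delta^{\langle\gamma\rangle}v^\gamma m^\gamma(x)+O(\delta^{q+1}),$$
uniformly on $K\times[0,1]$. Variation of constants, integration by parts, and $\psi=O(\delta^{-q})$ give
$$\xi(t_\delta)=\int_0^1BE'\,dx=\int_0^1\psi E\,dx=P+O(\delta).\qquad\square$$

### B. A Model for Uniform Matching

Proposition 1 says nothing about inputs that turn around inside the band, for which the large coefficients may produce large errors. Such inputs can be neglected in $\mathcal L_2$, but not in the uniform norm. We limit their effect by allowing each band to act only on a short interval of states, and by bounding the number of slow passages.

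**Lemma 1.** *There is an integer $N\ge1$, depending only on the generator, with the following property. For every trajectory, every $\alpha\ge0$, and every time interval of length at most one, each of the sets*
$$\{|u|\le\alpha\},\quad\{|u|>\alpha\},\quad\{|\dot u|\le\alpha\},\quad\{|\dot u|>\alpha\}$$
*has at most $N$ components in that interval.*

*Proof.* The fibers of a bounded semianalytic set under a linear projection have a uniformly bounded number of components (Gabrielov's theorem, see [19, Th. 3.14]). Cover $\Omega$ by finitely many closed cubes near which $\ell(\Phi_t(\omega))$ is analytic for $t$ near $[0,1]$. Apply the theorem to the four sets, with fiber variable $t$ and parameters $(\omega,\alpha)$. It suffices to consider bounded $\alpha$. □

Suppose now that Assumption 2 holds, and let $W\in C(\Omega,\mathbb R)$ satisfy $W(0)=0$. We construct a model with error at most
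$$C_0:=4N+7.$$
Since $C_0$ does not depend on $W$, rescaling will give any tolerance. The parameters are chosen in the following order.

**P1.** Take an integer $R\ge\max|W|+C_0+1$, and set $I:=[-R,R]$. Choose $\tau\in(0,1]$ so that $W(\omega(t))$ varies by at most $0.01$ on every time interval of length $\tau$. Set $\tau_1:=\tau/(2N)$, and choose $\Lambda\ge1$ with $Re^{-\Lambda\tau_1/2}\le1/2$.

**P2.** Choose $\eta>0$ so that
$$|W(\omega(0))|\ge0.1\ \Longrightarrow\ \operatorname{meas}\{t\in[0,\tau]:|u(t)|\le2\eta\}<\min\Big\{\tau_1,\frac1{\Lambda R}\Big\}. \tag{3}$$
This is possible because the measure in (3) is upper semicontinuous in $\omega(0)$ and decreases to zero with $\eta$ when $\omega(0)\ne0$. The convergence is therefore uniform on the compact set $\{|W|\ge0.1\}$. By compactness, there is also $\kappa>0$ such that
$$|u(0)|\ge\eta\ \Longrightarrow\ \int_0^{\tau_1}|\dot u|\,dt\ge\kappa. \tag{4}$$

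**P3.** Set
$$\Delta:=\min\Big\{\eta,\frac{\kappa}{2N(8R+2)}\Big\},\qquad c:=\frac\Delta4.$$
The *levels* are the finitely many numbers $\pm(\eta+i\Delta)$, $i\ge1$, that lie in $\ell(\Omega)$. On each half-line, label them periodically in $i$ with the following word of length $4R$:
$$-R,\,-R+1,\,\dots,\,R,\,R-1,\,\dots,\,-R+1.$$

**P4.** For each label $j$, let $J_j:=(j-1,j+1)$, and let $p_j$ be the projection of $\mathbb R$ onto $[j-3/4,j+3/4]$. Set $z_j:=j$ for $|j|<R$, and $z_{\pm R}:=\pm(R-3/4)$. Choose a smooth function $X_j$ that vanishes outside $J_j$, has the sign of $z_j-\xi$ in $J_j$, and equals $z_j-\xi$ near $z_j$. Define
$$\Psi(x):=x\exp\big(\exp(1/(1-x^2))\big).$$
This is a diffeomorphism from $(-1,1)$ onto $\mathbb R$ with $\Psi'\ge1$. Both $1/\Psi'$ and $\Psi/\Psi'$ extend smoothly by zero to $\mathbb R$.

**P5.** At each level $\bar u$ whose label satisfies $|j|<R$, apply Proposition 1 with $\lambda=0$, $\varepsilon=0.005$, and
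$$G=\Psi(p_j(W)-j).$$
Use a common $\delta\le\Delta/8$, and call the resulting functions $a_{\bar u}$ and $b_{\bar u}$. For the labels $\pm R$, set $a_{\bar u}=b_{\bar u}=0$; note that $p_{\pm R}(W)=z_{\pm R}$. The interval $[\bar u-\delta,\bar u+\delta]$ is the *band* of $\bar u$.

**P6.** Choose smooth functions $\beta_{\bar u}$ and $\beta_0$ with values in $[0,1]$. The function $\beta_{\bar u}$ is positive at $\bar u$, and is supported in a subinterval of the band that is disjoint from the supports of $a_{\bar u}$ and $b_{\bar u}$. The function $\beta_0$ equals one on $[-\eta,\eta]$, and is supported in the *central zone* $\{|u|\le\eta+\Delta/2\}$.

With a gain $T$ to be chosen last, the model is $\bar y=\xi$ and
$$\dot\xi=\beta_0(u)\big(-\Lambda\xi+TX_0(\xi)\big)+\sum_{\bar u}\left[\frac{b_{\bar u}(u)-a_{\bar u}(u)\Psi(\xi-j)}{\Psi'(\xi-j)}+T\beta_{\bar u}(u)X_j(\xi)\right], \tag{5}$$
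where $j$ is the label of $\bar u$. We call the two terms in brackets the *computing term* and the *reset term*.

The right-hand side of (5) is smooth, and $I$ is forward invariant. For $u=0$, the origin is locally exponentially stable.

## V. Analysis of the Least Order

We state the main results first and prove them in Section V-A. The first one shows that weak matching places no constraint on the order.

**Theorem 1** (Weak Matching). *Suppose that Assumption 1 holds. Let $W\in\mathcal L_2(\Omega,\mathbb R^{d_{\mathrm y}})$ and $\varrho,\lambda>0$. Then $\varrho$-weak moment matching is achieved by an attractive first-order model with output $\bar y=\bar h(\xi)$ and state equation*
$$\dot\xi=-a(u)\xi+b(u),\quad a\ge\lambda,\qquad\text{if }\mathbb T=\mathbb R, \tag{6a}$$
$$\xi(t+1)=\theta\xi(t)+b(u(t)),\quad 0<\theta\le e^{-\lambda},\qquad\text{if }\mathbb T=\mathbb Z. \tag{6b}$$
*The functions $a$, $b$, and $\bar h$ are smooth and bounded. One state equation can be used for all $W$ in a given compact subset of $\mathcal L_2$.*

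These models contract at rate $\lambda$ for every input. The last claim applies to any ball of a reproducing kernel Hilbert space with a continuous kernel. For such a ball, the plant affects the model only through a function of one variable.

In continuous time, the error can be made small at every point of $\Omega$, and the output map can be dispensed with.

**Theorem 2** (Uniform Matching). *Suppose that Assumptions 1 and 2 hold. Let $W\in C(\Omega,\mathbb R)$ satisfy $W(0)=0$. For every $\varepsilon>0$ there is an attractive first-order model*
$$\dot{\bar y}=\bar f(\bar y,u)$$
*whose moment satisfies $\sup_\Omega|\overline W-W|\le\varepsilon$.*

In both theorems, $\overline W$ can be made $C^r$ in the interior of $\Omega$ for any prescribed finite $r$.

The next result shows that each time derivative of each output costs one state.

**Theorem 3** (Matching with Derivatives). *Suppose that Assumption 1 holds, that $W$ is $C^{k+1}$ near $\Omega$, and that $W(0)=0$.*

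**R31.** *Under Assumption 2, for every $\varepsilon>0$ an attractive model of order $(k+1)d_{\mathrm y}$ achieves $(\varepsilon,k)$-uniform moment matching.*

**R32.** *In either time domain, suppose that*
$$\mathcal J_k:=(\ell,\dots,\sigma^k\ell,\ W,\dots,\sigma^kW) \tag{7}$$
*has a surjective differential at an interior point of $\Omega$. Then, for some $\varepsilon_0>0$, no model of order less than $(k+1)d_{\mathrm y}$ achieves $(\varepsilon_0,k)$-uniform moment matching.*

*Remark 1.* Suppose that the linearization of (1) is observable and that $d_\omega\ge(k+1)(d_{\mathrm y}+1)$. The rank condition then holds at the origin for $W_i=\sigma^{i(k+1)}\ell$, $i=1,\dots,d_{\mathrm y}$. Hence it holds whenever the Jacobian of $W$ at the origin lies outside a proper algebraic set.

In discrete time, $(\varepsilon,0)$-uniform matching implies $(\varepsilon,k)$-uniform matching for every $k$. It therefore generically requires at least $d_{\mathrm y}\lfloor d_\omega/(d_{\mathrm y}+1)\rfloor$ states, so Theorem 2 has no discrete-time counterpart.

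Finally, none of these savings survives when the tolerance is zero.

**Theorem 4** (Matching Almost Everywhere). *Suppose that Assumption 1 holds, and set $r:=d_\omega^3$.*

**R41.** *Let $W_0:\Omega\to\mathbb R^{d_{\mathrm y}}$ be $C^{r+1}$ near the origin. For almost every polynomial map $Q$ of degree at most $d_\omega(r+1)$ with $Q(0)=0$, every model matching $W=W_0+Q$ almost everywhere has order at least $d_\omega-1$. This remains true if $\bar h$ is only Borel measurable.*

**R42.** *If the generator is linear, every smooth $W$ with $W(0)=0$ is matched exactly by an attractive model of order $d_\omega-1$.*

Claim R42 is Luenberger's reduced-order observer [9]. It is included to show that R41 is sharp.

### A. Proofs of the Main Results

#### 1) Instrumental results

The first lemma is a standard graph transform argument, as in [20].

**Lemma 2.** *Let $\sigma\xi=f(\xi,u)$ be a smooth scalar system with $f(0,0)=0$. Let $I\ni0$ be a compact interval that is forward invariant along all trajectories of (1). Suppose that, for some time $\tau>0$, the maps $F_{\omega(0)}:\xi(0)\mapsto\xi(\tau)$ satisfy $|F_{\omega}'|\le\theta<1$ on $I$ for all $\omega\in\Omega$.*

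*Then there is a continuous $\bar\pi:\Omega\to I$ with $\bar\pi(0)=0$, whose graph is invariant and attracts all solutions in $I$ exponentially. It is $C^r$ in the interior of $\Omega$ if $\theta M^{r+1}<1$, where $M:=\max\{1,\sup_\Omega|D\Phi_{-\tau}|\}$.*

*Proof.* Transporting graphs forward in time defines a commutative semigroup on $C(\Omega,I)$. Its element at time $\tau$ is a contraction. The unique fixed point $\bar\pi$ of this element is therefore fixed by the whole semigroup. The contraction also gives exponential attraction and $\bar\pi(0)=0$.

Let $\pi_n$ be the iterates of the zero function. By the chain rule, $\sup|D^i\pi_{n+1}|$ is at most $\theta M^i\sup|D^i\pi_n|$ plus a quantity bounded in terms of the lower derivatives of $\pi_n$. By induction on $i$, the derivatives of order at most $r+1$ are bounded uniformly in $n$. The Arzelà–Ascoli theorem completes the proof. □

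**Lemma 3.** *Let $\phi_t$ be the flow of $X_j$, for $t\ge0$.*

*(i) On each compact subset of $J_j$, $\phi_t\to z_j$ uniformly and $\phi_t'\le Ce^{-t}$.*

*(ii) For every $\alpha>0$ there is $C_\alpha$ such that $\phi'_t\le C_\alpha e^{\alpha t}$ on $\mathbb R$.*

*Proof.* A compact subset of $J_j$ enters, in bounded time, an interval around $z_j$ on which $X_j=z_j-\xi$. This gives (i).

The set $\{X_j'\ge\alpha\}$ is compact and contains no zero of $X_j$. Trajectories are monotone, so they spend a uniformly bounded time in it. Claim (ii) follows from $\phi_t'(\xi)=\exp\int_0^tX_j'(\phi_{t'}(\xi))\,dt'$. □

#### 2) Proof of Theorem 1

It suffices to construct, for every $\mu>0$, an equation (6) with $b(0)=0$ and finitely many compact sets $K_j\subset\Omega$ such that:

- each $K_j$ has diameter at most $\mu$;
- $\Omega\setminus\bigcup_jK_j$ has measure at most $\mu$;
- the sets $\bar\pi(K_j)$ are pairwise disjoint and do not contain zero.

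Here $\bar\pi$ exists by Lemma 2, and it is as regular as desired once $\lambda$ is increased.

Indeed, let $W$ be continuous, and pick $\omega_j$ in each nonempty $K_j$. Choose a smooth $\bar h$ that equals $W(\omega_j)$ on $\bar\pi(K_j)$, vanishes at zero, and is bounded by $\max|W|$. The $\mathcal L_2$ error then tends to zero with $\mu$. A compact subset of $\mathcal L_2$ has arbitrarily fine finite nets of continuous functions, so the full statement follows.

**I. Continuous time.** Choose disjoint compact sets $K_1,\dots,K_p\subset\{\sigma\ell\neq0\}$ of diameter at most $\mu$, whose complement in $\Omega$ has measure at most $\mu/2$. Let $G\in C(\Omega,\mathbb R)$ equal $j$ on $K_j$. There are $c,t_0>0$ with $(p+1)\lambda t_0\le0.1$ such that
$$|\sigma\ell(\Phi_t(\omega))|\ge c,\qquad|G(\Phi_t(\omega))-j|\le0.1\qquad(\omega\in K_j,\ |t|\le t_0).$$

Set $\Delta=ct_0$. Apply Proposition 1, with tolerance $0.1$, at each level in $(\mathbb Z+\frac12)\Delta\cap\ell(\Omega)$. Take $\delta<\Delta/4$ so small that the set of $\omega$ for which $\ell(\omega)$ lies in an open band has measure at most $\mu/2$. Remove this set from every $K_j$. Outside the bands, put $a=\lambda$ and $b=0$.

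At each level, add to $a$ a nonnegative bump function multiplied by a gain $T$. The bump is positive at the level and is supported in an interval around it on which $b=0$. The bound $|\bar\pi|\le\max|b|/\lambda$ holds for every $T$.

Let $\omega(0)\in K_j$. The last level crossed before time zero was crossed during $[-t_0,0]$, with speed at least $c$. The input has since reached the end of that band and has not entered the interior of another.

The added damping makes the contribution of the state at the crossing smaller than $0.1$, uniformly, once $T$ is large. It does not change the forced response in Proposition 1, because it acts before $b$ does. Thus the steady state is within $0.3$ of $j$ at the end of the band. The subsequent decay changes it by at most $0.1$. Hence $|\bar\pi-j|\le0.4$ on $K_j$, as required.

**II. Discrete time.** The window $(u(-1),\dots,u(-\nu-1))$ is a continuous injective function of $\omega(0)$. Choose $\Delta$ so that two states whose windows differ by at most $\Delta$ in every entry are at distance at most $\mu$.

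The entries have level sets of measure zero. We can therefore choose disjoint compact intervals $I_1,\dots,I_p$, of length at most $\Delta$ and not containing zero, whose union contains all entries except on a set of states of measure at most $\mu$.

Take a smooth $b$ with $0\le b\le p$, $b(0)=0$, and $b=j$ on $I_j$. Take $\theta=\min\{e^{-\lambda},1/(2p+1)\}$. Then
$$\bar\pi(\omega(0))=\sum_{i\ge1}\theta^{i-1}b(u(-i)).$$
Use one compact set for each word of $\nu+1$ interval indices. If two words first differ at position $i$, the corresponding values of $\bar\pi$ differ by at least
$$\theta^{i-1}\Big(1-\frac{p\theta}{1-\theta}\Big)>0.$$
Also, $\bar\pi\ge1$ on all these sets. □

#### 3) Proof of Theorem 2

Consider (5) on $[0,\tau]$, with $\omega(0)\in\Omega$ and $\xi(0)\in I$. Positive constants $C$ and $c_1$ are independent of $T$ and of the initial conditions.

Put $w:=W(\omega(0))$, and let $n$ be an integer with $|w-n|\le1/2$. For integers $q\ge1$, define
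$$U_q:=[n-q-\tfrac12,\ n+q+\tfrac12].$$
A *visit* to a band, or to the central zone, is a maximal time interval during which $u$ belongs to it. There are finitely many visits because $u$ is analytic. A *clean crossing* is a visit that traverses a whole band with $|\dot u|>c$.

**I. Clean crossings.** During a clean crossing with label $j$, the state undergoes an increasing map $F$ that fixes the complement of $J_j$. We claim that, for large $T$,
$$|\xi-j|\le7/8\ \Longrightarrow\ |F(\xi)-p_j(w)|\le0.02. \tag{8}$$

Let $|j|<R$. In the coordinate $\zeta=\Psi(\xi-j)$, the computing term is
$$\dot\zeta=-a_{\bar u}(u)\zeta+b_{\bar u}(u).$$
Before the reset, it sends $\{|\xi-j|\le7/8\}$ into a compact subset of $J_j$ that is independent of $T$. The reset then applies the flow of $X_j$ for a time $T\int\beta_{\bar u}(u(t))dt\ge c_1T$. By Lemma 3(i), it makes $|\zeta|\le0.005$ for large $T$, and it has derivative at most $Ce^{-c_1T}$.

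By Proposition 1 and $\Psi'\ge1$, the rest of the crossing brings $\xi$ within $0.01$ of $p_j(W)$, evaluated at the time when $u=\bar u$. The choice of $\tau$ gives (8). For $j=\pm R$, the reset alone gives (8).

It follows that *every clean crossing maps every $U_q$ into itself*. Indeed, the lower endpoint $e$ of $U_q$ is fixed unless $j=e\pm1/2$. In those two cases $w\ge e+1$ gives $p_j(w)\ge e+1/4$, and so $F(e)>e$ by (8). The upper endpoint is treated symmetrically.

**II. The state enters $U_1$.** By Lemma 1, $[0,\tau]$ contains an interval of length $\tau_1$ on which either $|u|\le\eta$ or $|u|\ge\eta$.

*Case A: $|u|\le\eta$.* By (3), $|w|<0.1$, so $n=0$. By the choice of $\Lambda$, $|\xi|\le1/2$ after the first half of the interval. In particular, $\xi\in U_1$. During the second half, $|\xi|$ is multiplied by at most $e^{-c_1T}$, because $|X_0(\xi)/\xi|$ is bounded below for $|\xi|\le1/2$.

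*Case B: $|u|\ge\eta$.* The times with $|\dot u|\le c$ contribute at most $c\le\kappa/2$ to the variation in (4). Hence, on one component of $\{|\dot u|>c\}$, the input moves monotonically through a distance of at least $\kappa/(2N)\ge(8R+2)\Delta$. It crosses $8R$ consecutive bands cleanly. In either direction, their labels contain the block
$$-R,\dots,R-1,R,R-1,\dots,-R.$$

In the ascending part, we have $\xi\ge j-0.52$ just before each label $j\le n$. This holds for $j=-R$. It passes from $j$ to $j+1$ by (8) and monotonicity, since $p_j(w)\ge j+1/2$ for $j<n$. After label $n$, (8) again gives $\xi\ge n-0.52$. Labels greater than $n$ preserve this inequality.

The symmetric argument, starting at label $R$, gives $\xi\le n+0.52$ just before label $n$ in the descending part. Thus (8) applies to the actual state at that crossing. Afterwards $\xi\in U_1$. The reset in this crossing has derivative at most $Ce^{-c_1T}$ along the solution.

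**III. The error at time $\tau$.** Consider the time remaining after Step II. Group the visits to bands into *stays*, where a stay is a maximal run of visits to one band, not interrupted by a visit to another band or to the central zone. During a stay the state moves by less than two, since it is either fixed or confined to one interval $J_j$.

On a component of $\{|\dot u|\le c\}$, the input varies by at most $\Delta/4$. The bands and the central zone are at mutual distances of at least $3\Delta/8$. Each such component therefore meets the visits of at most one stay. Allowing also for the first and last stays, all but $N+2$ stays consist of clean crossings. Each exceptional stay maps $U_q$ into $U_{q+2}$.

There are at most $N$ visits to the central zone. If $|w|<0.1$, then $n=0$, and these visits preserve every $U_q$. Otherwise, (3) bounds their duration by $1/(\Lambda R)$. The state moves monotonically toward zero, with speed at most $\Lambda R$ outside $(-1,1)$. Each visit then moves it by at most two.

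Consequently $\xi(\tau)\in U_q$ for $q=1+2(N+2)+2N=4N+5$. This gives
$$|\xi(\tau)-W(\omega(\tau))|\le4N+7=C_0. \tag{9}$$

**IV. Contraction.** As functions of $u$, the central term, the computing terms, and the reset terms have disjoint compact supports that do not depend on $T$. Since $\dot u$ is bounded, $[0,\tau]$ splits into at most $M_0$ intervals on each of which at most one term acts. Here $M_0$ is independent of $T$ and of the initial conditions. We arrange that the second half-interval in Case A, or the reset singled out in Case B, is one of these intervals.

The derivative $\partial\xi(\tau)/\partial\xi(0)$ is a product of one factor for each interval:

- A computing term contributes at most $C$.
- A reset contributes at most $C_\alpha e^{\alpha T}$, by Lemma 3(ii).
- The central term is a time change of the field $Y(\xi)=-\Lambda\xi+TX_0(\xi)$. If it takes $\xi_a\neq0$ to $\xi_b$, it contributes
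$$\frac{Y(\xi_b)}{Y(\xi_a)}\le(1+CT)\frac{|\xi_b|}{|\xi_a|}\le1+CT.$$
The resulting bounds extend to $\xi_a=0$ by continuity.

By Step II, one factor is at most $C(1+T)e^{-c_1T}$. Taking $\alpha=c_1/(2M_0)$ yields
$$0<\frac{\partial\xi(\tau)}{\partial\xi(0)}\le C(1+T)^{M_0}e^{-c_1T/2}. \tag{10}$$

**V. Conclusion.** The bound (10) tends to zero as $T\to\infty$. For large $T$, Lemma 2 gives a steady state $\bar\pi$ that attracts $I$ and has any prescribed finite regularity. Applying (9) to it gives $\sup_\Omega|\bar\pi-W|\le C_0$.

In particular, $|\bar\pi|\le R-1$. Change the state coordinate by a diffeomorphism from the forward invariant interval $(-R,R)$ onto $\mathbb R$ that is the identity on $[-R+\frac12,R-\frac12]$, and take the new coordinate as output. The model becomes attractive on all of $\mathbb R$, and its moment is unchanged.

Finally, apply the construction to $C_0W/\varepsilon$ and multiply the state by $\varepsilon/C_0$. □

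#### 4) Proof of Theorem 3

For **R31**, it suffices to treat each output separately. Let $\dot\xi_0=\bar f(\xi_0,u)$ be given by Theorem 2 for the target $V:=(1+\sigma)^kW$ and a tolerance $\varepsilon'$. Denote its moment by $\bar\pi_0$. Append the equations
$$\dot\xi_i=-\xi_i+\xi_{i-1},\quad i=1,\dots,k,\qquad\bar y=\xi_k.$$
This cascade is attractive.

Let $\mathcal Kg(t):=\int_0^\infty e^{-z}g(t-z)dz$. Along every trajectory,
$$\overline W-W=\mathcal K^k(\bar\pi_0-V).$$
On bounded continuous functions, $\mathcal K$ has norm one, and $\sigma\mathcal K=1-\mathcal K$ has norm at most two. Hence $|\sigma^j(\overline W-W)|\le2^j\varepsilon'$ for $j\le k$. Taking $\varepsilon'$ small proves the claim.

For **R32**, let $\overline{\mathcal J}_k$ be the map (7) with $\overline W$ in place of $W$. Differentiating or iterating (2) gives
$$\overline{\mathcal J}_k=\Xi(\bar\pi,\ell,\dots,\sigma^k\ell)$$
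for a smooth map $\Xi:\mathbb R^{d_\xi+k+1}\to\mathbb R^{(k+1)(d_{\mathrm y}+1)}$. If $d_\xi<(k+1)d_{\mathrm y}$, the image of $\Xi$ has measure zero.

By the rank condition, $\mathcal J_k$ has a continuous right inverse $g$ on a closed ball of some radius $\rho>0$. Set $\varepsilon_0:=\rho/(2\sqrt{k+1})$. Under $(\varepsilon_0,k)$-uniform matching, $\overline{\mathcal J}_k\circ g$ is continuous and within $\rho/2$ of the identity. By Brouwer's fixed point theorem, its image contains the concentric ball of radius $\rho/2$. This is a contradiction. □

#### 5) Proof of Theorem 4

For **R41**, write $d=d_\omega$. By considering one output and adding unused states, we may suppose that $d_{\mathrm y}=1$ and that the model has order $m=d-2$.

Near the origin, $\Pi:=(\bar\pi,\ell)$ and $W$ are $C^{r+1}$. The rank of $\Pi$ is locally constant on an open dense subset $U$ of this neighborhood. Around each point of $U$ there are coordinates $(x,x')$ in which $\Pi$ is an embedding of $x$ alone. Since $W=\bar h\circ\Pi$ almost everywhere, Fubini's theorem and continuity show that $W$ does not depend on $x'$. Thus, locally, $W=\tilde h\circ\Pi$ for a $C^{r+1}$ function $\tilde h$ of $d-1$ variables.

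The $r$-jet of a function of $i$ variables has $n_i:=\binom{r+i}{i}$ coordinates. We count the parameters that determine jets of $W$.

*Continuous time.* Choose $\omega\in U$ with $s_i(\omega)\ne0$ for some $i$. Solve the invariance equation $D\bar\pi\,s=\bar f(\bar\pi,\ell)$ for $\partial_i\bar\pi$, and differentiate repeatedly. This determines the jet of $\bar\pi$ from the jet of $\bar f$ and the jet of the restriction of $\bar\pi$ to a coordinate hyperplane through $\omega$. Including the jet of $\tilde h$, the $e:=n_d$ coordinates of the jet of $W$ are smooth functions of $\omega$ and of
$$e':=(2m+1)n_{d-1}$$
parameters.

*Discrete time.* No iterate $s^i$ with $1\le i\le m$ is the identity near the origin. Otherwise $(\ell,\dots,\sigma^{i-1}\ell)$ would inject a ball of $\mathbb R^d$ continuously into $\mathbb R^i$. By analyticity, we can choose $\omega$ so that $\omega,s(\omega),\dots,s^m(\omega)$ are distinct nonzero points of $U$.

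By $\bar\pi\circ s=\bar f(\bar\pi,\ell)$, the jets of $W$ at these points are determined by one jet of $\bar\pi$, $m$ jets of $\bar f$, and $m+1$ jets of functions $\tilde h$. Their $e:=(m+1)n_d$ coordinates are thus smooth functions of $\omega$ and of
$$e':=mn_d+(m^2+m+1)n_{d-1}$$
parameters.

Since $n_d=(d^2+1)n_{d-1}$, in both cases $e-e'\ge n_{d-1}>d$.

Let $\mathcal P$ be the space of admissible polynomials $Q$. By Hermite interpolation, the map from $\mathcal P$ to the $e$ jet coordinates is onto. The polynomials for which a matching model exists are therefore covered by countably many $C^1$ images of open sets of dimension
$$d+e'+(\dim\mathcal P-e)<\dim\mathcal P.$$
They form a set of measure zero.

For **R42**, write the generator as $\sigma\omega=S\omega$, $u=L\omega$. The reduced-order observer [9] is a stable linear system of order $d-1$ with steady state $P\omega$, where $\omega\mapsto(P\omega,L\omega)$ is invertible. Take $\bar h$ to be $W$ composed with the inverse of this map. □

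## VI. Examples

**E1. The RC ladder benchmark.** The linear generator used in [1, Sec. VI] produces four harmonics, so $d_\omega=8$. It satisfies Assumptions 1 and 2 on every ball centered at the origin. Take such a ball on which the moment of the 25-state ladder is defined and continuous. By Theorem 2, one scalar equation reproduces the steady-state output to any accuracy, simultaneously for all amplitudes and phases in the ball.

For a generic scalar moment of this generator, matching also the first $k\le3$ derivatives takes exactly $k+1$ states. Matching almost everywhere takes exactly seven.

**E2. Differentiation.** Take $W=\sigma^i\ell$ in Theorem 2. For every $i$ and $\varepsilon>0$, there is a scalar equation $\dot{\bar y}=\bar f(\bar y,u)$ such that
$$\limsup_{t\to\infty}|\bar y(t)-u^{(i)}(t)|\le\varepsilon$$
for all initial states and all inputs of the generator.

**E3. Constant modes.** Assumption 2 cannot be removed from Theorem 2. On the unit ball, take
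$$\dot\omega_1=0,\quad\dot\omega_2=\omega_3,\quad\dot\omega_3=-\omega_2,\quad u=\omega_1+\omega_2,\quad W=\omega_3.$$
Suppose that a model as in Theorem 2 has error $\varepsilon$. Attraction under constant inputs forces $\bar f(\bar y,u)<0$ whenever $\bar y>\varepsilon$ and $|u|\le1$. The periodic response to $u=\sin t$ therefore has maximum at most $\varepsilon$. Matching requires this maximum to be at least $1-\varepsilon$, so $\varepsilon\ge1/2$. Theorem 1 still applies to this generator.

## VII. Conclusions and Future Perspectives

The two relaxations introduced in [1] have very different consequences for the order of a model. Matching almost everywhere generically needs all but one of the states of the generator. Weak matching needs a single state, and in continuous time so does uniform matching of a scalar moment when the generator has no nonzero equilibrium. The order alone therefore does not measure the complexity of an approximately matching nonlinear model.

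These are existence results. The constructions use large gains and a noise-free input, and they control absolute rather than relative errors near the origin. The attraction in Theorem 2 is established only for inputs of the generator.

Two problems remain open. One is the trade-off among order, gain, and accuracy in the presence of input noise. The other is the exact least order for uniform matching in discrete time. For linear generators and generic scalar moments, our results place it between $\lfloor d_\omega/2\rfloor$ and $d_\omega-1$.
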